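# Critical jammed phases with tunable exponents: ground states of the perceptron with a Cantor cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical perceptron with linear cost is predicted to have the exponents of hard-sphere jamming throughout its non-convex jammed phase. We ask how far this universality extends among convex costs that are locally linear outside a compact set $K$ of measure zero. For every such cost we prove that ground states in the non-convex jammed phase are isostatic. Their gap exponent $\gamma$, and the cage exponent $\kappa$ of the Parisi order parameter, obey $\gamma\le(1+d)/2$ and $\kappa\ge4/(3+d)$ whenever they exist, where $d$ is the upper box dimension of $K$. For each $0<d<1$ both bounds are attained, in the whole phase, by a cost whose force law is a devil's staircase. These costs are continuously differentiable and can be arbitrarily close to the linear one. The proofs start from the Parisi formula and use no scaling ansatz.

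*Introduction –* A jammed packing of spheres has as many contacts as degrees of freedom, and an anomalously large number of near contacts [1,2]. The number of gaps below $t$ scales as $t^{1-\gamma}$, and a second exponent $\kappa$ governs how cages shrink. Full replica symmetry breaking (RSB) gives $\gamma_J\simeq0.4127$ and $\kappa_J=2/(1+\gamma_J)\simeq1.4157$, both for spheres in infinite dimension [3] and for the non-convex perceptron [4,5].

Franz, Sclocchi and Urbani [6] discovered that this behavior can fill a phase. With a cost linear in the violation of each constraint, their simulations and scaling solution give isostaticity and the jamming exponents at positive energy. The same exponents were then measured for linear soft spheres [7] and for a cost with two kinks [8]. The authors of [8] expect them to persist as kinks are added, and ask whether other non-analyticities can produce different critical behavior.

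Parts of this picture are now theorems. Parisi and Zamponi [9] derived the relation between the gap and force exponents within the scaling equations. The free energy formula predicted by Györgyi and Reimann [10] was proved in [11]. A computer-assisted argument [12] gives the exponents at the jamming point of the harmonic perceptron with margin $-1$. These works on exponents all concern the universality class of spheres.

Here we answer the question of [8] for ground states. Spreading the kink of the linear cost over a Cantor set keeps the non-convex jammed phase isostatic and critical, but makes its exponents depend continuously on the dimension of the set. We obtain them in closed form. We also show that they are extremal among convex costs whose curvature is carried by a set of that dimension.

*The model –* Let $\xi^1,\dots,\xi^M$ be independent standard Gaussian vectors in $\mathbb R^N$, with $M=\lfloor\alpha N\rfloor$. On the sphere $|w|^2=N$ we minimize

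$$H[w]=\sum_{\mu=1}^M v(h_\mu),\qquad h_\mu=\frac{\xi^\mu\cdot w}{\sqrt N}-\sigma,\qquad v(h)=\int(k-h)_+\,\nu(dk).\tag{1}$$

Here $\nu=v''$ is a probability measure with compact support $K$, and $\max K=0$. The linear cost is $\nu=\delta_0$. The regularization used in the simulations of [6] corresponds to the uniform measure on $[-\varepsilon,0]$.

We call the cost *singular* if $K$ has Lebesgue measure $|K|=0$. A gap lying in $K$ is then called a *contact*. Let $K_t$ be the open $t$-neighborhood of $K$, and let $\ell_j$ be the lengths of the bounded components of $\mathbb R\setminus K$. For a singular cost,

$$L(t):=|K_t|=2t+\sum_j\min(\ell_j,2t).\tag{2}$$

The upper box dimension of $K$ is the least $d$ such that $L(t)\le t^{1-d-o(1)}$ as $t\to0$.

We call $v$ a *Cantor cost of dimension* $d\in(0,1)$ if, for some $C_0$,

$$L(t)\le C_0t^{1-d}\ \text{ for }t\le1,\qquad \nu(I)\le C_0|I|^d\ \text{ for all intervals }I.\tag{3}$$

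The standard example takes for $\nu$ the law of $-\varepsilon(1-r)\sum_{j\ge0}b_jr^j$, where $r=2^{-1/d}$ and the $b_j$ are independent fair bits. The force $-v'$ is then a devil's staircase, and $v$ is a $C^1$ function within $\varepsilon$ of the linear cost.

The function $H$ is convex on $\mathbb R^N$, so glassiness can only come from the spherical constraint. We say that $(\alpha,\sigma)$ lies in the *non-convex jammed phase* if, for some $\Delta>0$ and with probability tending to one,

$$\min_{|w|^2=N}H\ \ge\ \min_{|w|^2\le N}H+\Delta N.\tag{4}$$

This is an energetic form of the criterion on the sign of the Lagrange multiplier used in [8,13]. For $\sigma\le0$ we have $H[0]=0$, so (4) covers the entire phase of positive energy density. For any $\sigma$ it holds at large $\alpha$. Indeed, symmetrization and contraction give $\mathbb E\min H\ge M\,\mathbb Ev(g-\sigma)-2\sqrt{MN}$ on the sphere, with $g$ standard Gaussian, and $\mathbb Ev(g-\sigma)>v(-\sigma)$. Finally, if (4) holds for the linear cost, it holds for the example above once $\varepsilon<\Delta/\alpha$.

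*Results –* Let $\rho$ be the limiting gap distribution of the ground state. The number of near contacts per degree of freedom is

$$\mathcal N(t)=\alpha\,\rho(K_t\setminus K).$$

Let $q_M$ be the largest overlap in the support of any maximizer of the Parisi formula (7) below, at temperature $T=1/\beta$. The exponents are defined by

$$\mathcal N(t)=t^{1-\gamma+o(1)}\quad(t\to0),\qquad 1-q_M=T^{\kappa+o(1)}\quad(T\to0).$$

For the linear cost these are the exponents of [6]. Throughout, $c$ and $C$ are positive constants depending only on $\alpha,\sigma,\nu$, and $\asymp$ denotes two-sided bounds with such constants.

**Theorem 1.** *Consider any singular cost and any point satisfying (4).*

*(a) With probability tending to one, every ground state has exactly $N-1$ contacts. Its empirical gap distribution converges weakly, in probability, to a deterministic law $\rho$. This law satisfies $\alpha\rho(K)=1$ and has a density outside $K$.*

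*(b) One has*

$$\liminf_{t\to0}\frac{\mathcal N(t)}{\sqrt{L(t)}}<\infty,\qquad (1-q_M)^2\le C\,T^2L\big(\sqrt{1-q_M}\big)\ \text{ for small }T.$$

*In particular, if $K$ has upper box dimension $d$, then $\gamma\le(1+d)/2$ and $\kappa\ge4/(3+d)$ whenever these exponents exist.*

**Theorem 2.** *Consider a Cantor cost of dimension $d\in(0,1)$ and any point satisfying (4). For all small $t$ and $T$,*

$$\mathcal N(t)\asymp t^{(1-d)/2},\qquad 1-q_M\asymp T^{4/(3+d)},$$

*and the support of the Parisi order parameter has at least $c\ln(1/T)$ points. Hence both exponents exist, and*

$$\gamma=\frac{1+d}2,\qquad\kappa=\frac4{3+d}.\tag{5}$$

A bounded gap density would give $\mathcal N(t)=O(t^{1-d})$, which is the square of the true value. The new power law is therefore a collective effect. The exponents (5) satisfy the jamming relation $\kappa=2/(1+\gamma)$. They fill the ranges $1/2<\gamma<1$ and $1<\kappa<4/3$, which exclude the values for spheres.

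*Theory –* We set up the RSB description and outline the mechanism. The proofs are in the appendices.

Write $V(r)=v(r-\sigma)$. The order parameter is a nondecreasing right-continuous function $y:[0,1)\to[0,\beta]$. Set

$$\lambda(q)=\int_q^1y(p)\,dp,\qquad\lambda_0=\lambda(0),\qquad s=\sqrt{1-q}.$$

The function $\lambda$ is called $\hat\lambda$ in [6]. For a Brownian motion $B$ and progressively measurable controls $a$, define

$$\Psi(q,z)=\inf_a\mathbb E\Big[V\Big(z+B_1-B_q+\int_q^1ya\,dp\Big)+\frac12\int_q^1ya^2\,dp\Big].\tag{6}$$

The main theorem of [11] applies to every bounded continuous potential $V$ and all $\alpha,\beta>0$. It states that $-(\beta N)^{-1}\ln\int e^{-\beta H}dw$, with $dw$ the uniform probability on the sphere, converges in probability to

$$\mathrm f_\beta(V)=\sup_y\Big\{\alpha\Psi(0,0)-\frac12\int_0^1\Big(\frac1{\lambda(q)}-\frac1{\beta(1-q)}\Big)dq\Big\}.\tag{7}$$

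Appendix A extends this to our potentials and shows that a maximizer exists. Fix one. Let $S$ be the support of $dy$, with endpoints $q_m$ and $q_M$. Primes denote $z$-derivatives and dots denote $q$-derivatives. Define

$$F=-\Psi',\qquad u=\lambda\Psi'',\qquad dX_q=y(q)F(q,X_q)\,dq+dB_q,\quad X_0=0.$$

We write $F_q,u_q$ for the values along $X_q$, and $P(q,\cdot)$ for the density of $X_q$. The law $\rho_\beta$ of $X_1-\sigma$ tends to $\rho$ as $T\to0$.

One may think of $u\in[0,1]$ as the indicator of a contact, blurred at resolution $s$. The quantity

$$R(q)=\frac{\alpha}{\lambda(q)}\,\mathbb E[u_q(1-u_q)]$$

then counts the constraints that are undecided at that resolution, in units of $\lambda$. Optimality of $y$ forces $R$ to have the same average $\Lambda$ between any two points of $S$. Condition (4) keeps $\Lambda$ of order one.

For any singular cost, $P\le C/\lambda$, and the undecided values of $z$ occupy a length at most $CL(s)$. This gives $R\le CL(s)/\lambda^2$ and leads to Theorem 1.

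For the linear cost one does not expect the reverse inequality. The same two edges of the force interval are probed at all scales, and the pseudogaps of [6] deplete them. A staircase instead exposes new edges at every scale. We show that $\lambda P$ has too little total variation to be depleted at all of them. It follows that $R\asymp s^{1-d}/\lambda^2$ on $[q_m,q_M]$, and then that

$$\lambda(q)\asymp(1-q)^{(1-d)/4},\qquad 0\le q\le q_M.\tag{8}$$

The two exponents come from $\lambda(q_M)=\beta(1-q_M)$ and $\mathcal N(s)\asymp\lambda(q)$.

*Conclusions –* Isostaticity and the values of the exponents, which appear together in [6], have different ranges of validity. Ground states in the non-convex jammed phase are isostatic for every singular cost, including costs with no kink. The exponents can be moved anywhere on the curve (5) by changing the force law in an arbitrarily short interval. The gap distribution is continuous under uniform approximation of the cost (Appendix A), so piecewise linear costs with enough kinks reproduce the new power laws on any fixed range of small scales.

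Two questions remain. For $d=0$, Theorem 1 gives $\gamma\le1/2$ and $\kappa\ge4/3$, in agreement with [6], and we do not know which values between $\gamma_J$ and $1/2$ occur. Also, our results concern equilibrium. It would be interesting to test whether the local minima found by descent algorithms share the exponents (5).

## Appendix A. From the Parisi formula to the ground state

We assume (4) from now on, and take $\beta$ large.

**Unbounded potentials.** Let $U$ be Lipschitz and bounded below. Truncating it at height $n$ changes it by $O((1+r^2)/n)$. The pattern matrix has operator norm $O(\sqrt N)$ with high probability, so the free energy changes by $O(1/n)$. In (6), controls that do better than $a=0$ have bounded $\mathbb E\int ya^2$. At fixed $\beta$, therefore, $\Psi(0,0)$ also changes by $O(1/n)$, uniformly in $y$. Thus (7) holds for $U$.

The energy density is Lipschitz in $w/\sqrt N$, and a cap of relative radius $T$ has measure at least $(T/3)^N$. Hence the ground-state energy density has a limit $e(U)$ in probability. For all such $U$ with Lipschitz constant at most $2$,

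$$0\le\mathrm f_\beta(U)-e(U)\le CT\ln\beta.\tag{9}$$

**The diffusion.** We use the standard theory of the Parisi equation [14,15], in the following form. Suppose the terminal condition is smooth, with bounded derivatives of all positive orders. Then:

- the $z$-derivatives of $\Psi$ are bounded and continuous, and $\dot\Psi=-\frac12\Psi''+\frac y2\Psi'^2$ for almost every $q$;
- the control $a_q=F_q$ is optimal;
- the first variation in $y$ is $\delta\Psi(0,0)=-\frac12\int\delta y\,\mathbb EF_q^2\,dq$.

Approximating $V$ uniformly by smooth 1-Lipschitz functions shows that $\Psi(0,0)$ is $\frac12$-Lipschitz in $y\in L^1$. The integrand in (7) is nonnegative, so Helly's theorem and Fatou's lemma give a maximizer.

Raising $y$ to $\beta$ on $[q_1,1)$ increases the functional by at least

$$\frac12\int_{q_1}^1(\beta-y)\Big(\frac q{\beta^2(1-q)}-\alpha\Big)dq.$$

A maximizer therefore equals $\beta$ near $1$, that is, $q_M<1$. On $[q_M,1)$ the function $e^{-\beta\Psi}$ is a Gaussian convolution of $e^{-\beta V}$. This supplies smooth terminal data at every time close to $1$, so the facts above apply on compact subintervals of $[0,1)$.

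The cost in (6) is jointly convex in $(z,a)$, so $\Psi$ is convex in $z$. Shifting $z$ by $\pm\eta$ and $a$ by $\mp\eta/\lambda$ gives $\Psi''\le1/\lambda$. Since $\Psi(q,\cdot)-V$ is bounded, $F(q,\cdot)$ decreases from $1$ to $0$. In summary,

$$0\le F\le1,\qquad0\le u\le1,\qquad\int u\,dz=\lambda,\qquad\frac y\lambda\le\frac1{1-q},\tag{10}$$

where the last inequality uses that $y$ is nondecreasing.

Set $Y_q=X_q+\lambda F_q$. Itô's formula gives

$$dF_q=-\frac{u_q}\lambda\,dB,\qquad dY_q=(1-u_q)\,dB,\qquad du_q=u'\,dB-\frac y\lambda u_q(1-u_q)\,dq.\tag{11}$$

The martingales $F_q$ and $Y_q$ are bounded in $L^2$. Their limits satisfy $Y_1=X_1$ and $-F_1\in\partial V(X_1)$. The last equation in (11) is the Fisher–KPP equation used in [9], where the weight $u(1-u)$ also appears.

**Optimality conditions.** Since $\mathrm f_\beta(V)\ge\Delta$, we have $\Psi(0,0)\ge\Delta/\alpha$. Convexity gives

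$$\Psi(0,0)-zF_0\le\Psi(0,z)\le\mathbb EV(z+B_1).$$

The right side vanishes as $z\to\infty$. A large fixed $z$ yields $F_0\ge c$.

The first variation of (7) is $\frac12\int\delta y\,D\,dq$, where

$$D(q)=\int_0^q\frac{dp}{\lambda^2}-\alpha\,\mathbb EF_q^2,\qquad\dot D=\frac{1-\alpha\,\mathbb Eu_q^2}{\lambda^2}.$$

Moving a small fraction of the mass of $dy$ to an arbitrary point of $[0,1)$ shows that every point of $S$ minimizes $\int_0^qD$. As $D(0)<0$, we obtain $q_m>0$, and $D=0$ and $\dot D\ge0$ on $S$.

By (11), the function $(\alpha\mathbb Eu_q-1)/\lambda$ has derivative $-y\dot D$. Since $D\,dy=0$, the quantity

$$\Lambda:=\frac{\alpha\,\mathbb Eu_q-1}\lambda+yD$$

does not depend on $q$. It follows that $R=\Lambda-yD+\lambda\dot D$, which equals $\Lambda+\frac d{dq}(\lambda D)$ almost everywhere. We obtain

$$\alpha\,\mathbb Eu_q=1+\Lambda\lambda(q),\qquad R(q)\ge\Lambda\qquad(q\in S),\tag{12}$$

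$$\int_a^bR\,dq=\Lambda(b-a)\qquad(a,b\in S).\tag{13}$$

At non-isolated points of $S$ we have $\dot D=0$, so $R=\Lambda$. These are forms of the stationarity and marginality relations of replica theory [5].

To identify $\Lambda$, note that $\lambda D$ equals $-\alpha\lambda_0F_0^2$ at $q=0$ and tends to $T$ as $q\to1$. By (11), $\alpha\mathbb E[F_1X_1]=\alpha\lambda_0F_0^2-\int_0^1R\,dq$. Hence

$$\Lambda+T=-\alpha\,\mathbb E[F_1X_1].\tag{14}$$

**Lemma 1.** *For large $\beta$, the numbers $\lambda_0$, $q_m$ and $\Lambda$ lie in $[c,C]$. The laws $\rho_\beta$ have a weak limit $\rho$ as $\beta\to\infty$, and the ground-state gap distribution converges to $\rho$ in probability as $N\to\infty$.*

*Proof.* The integral in (7) is at most $2\alpha\Psi(0,0)\le C$. Its part over $[0,1/2]$ is at least $1/(2\lambda_0)-T\ln2$. Thus $\lambda_0\ge c$. The equation $D(q_m)=0$ gives $1\ge q_m\ge\alpha\lambda_0^2F_0^2$. Hence $\lambda_0\le C$ and $q_m\ge c$. Since $|X_1|\le|B_1|+\lambda_0$, (14) gives $\Lambda\le C$.

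Next we perturb the potential while keeping $y$ fixed, a device also used in [12]. We have

$$V(x)\ge V(X_1)-F_1(x-X_1),\qquad\mathbb E[F_1a_q]=\mathbb E[F_qa_q].\tag{15}$$

For a control $a$, put $n^2=\mathbb E\int y(a_q-F_q)^2dq$. By (15), its cost in (6) at $(0,0)$ is at least $\Psi(0,0)+n^2/2$. Its endpoint is within $\sqrt{\lambda_0}\,n$ of $X_1$ in $L^2$. For bounded 1-Lipschitz $\psi$ and $|\eta|\le1$, minimizing over $n$ gives

$$\mathrm f_\beta\big(V+\eta\psi(\cdot-\sigma)\big)\ge\mathrm f_\beta(V)+\alpha\eta\int\psi\,d\rho_\beta-C\eta^2.$$

Let $\rho_N$ be the gap distribution of a configuration whose energy is within $\epsilon N$ of the minimum. Using it as a trial state for the perturbed energy gives

$$e\big(V+\eta\psi(\cdot-\sigma)\big)\le e(V)+\epsilon+\alpha\eta\int\psi\,d\rho_N+o(1).$$

Combine these inequalities with (9), for $\eta=\pm\sqrt{T\ln\beta+\epsilon}$ and small $\epsilon$. This yields

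$$\Big|\int\psi\,d\rho_N-\int\psi\,d\rho_\beta\Big|\le C\sqrt{T\ln\beta+\epsilon}+o(1).$$

The laws $\rho_\beta$ are tight, so the case $\epsilon=0$ proves both convergence claims. The case $\epsilon>0$ gives the continuity in the cost mentioned in the conclusions.

It remains to bound $\Lambda$ from below. Let $V_\eta(r)=V((1-\eta)r)$. Inserting (15) in (6) and minimizing pointwise over $a$ shows that the value for $V_\eta$ is at least

$$\Psi(0,0)+\eta\,\mathbb E[F_1X_1]-\frac{\eta^2}2\,\mathbb E\int yF_q^2\,dq.$$

By (14), $\mathrm f_\beta(V_\eta)\ge\mathrm f_\beta(V)-\eta(\Lambda+T)-C\eta^2$.

Now join a ground state to a minimizer in the ball by a segment. By (4) and the Lipschitz bound on $H$, the latter has norm at most $(1-c)\sqrt N$. For $0<\eta<c$, the segment reaches radius $(1-\eta)\sqrt N$ after at least a fraction $\eta/2$ of its length. Convexity of $H$ gives $e(V_\eta)\le e(V)-\eta\Delta/2$. Using (9), with $\eta$ small and fixed, we find $\Lambda\ge\Delta/4$ for large $\beta$. ∎

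## Appendix B. Bounds on the RSB solution for singular costs

Let $\phi_{q,p}(z)$ be the position at time $p$ of the diffusion started from $z$ at time $q$, with the same noise for all $z$. For $p<1$ it is an increasing diffeomorphism, and

$$\phi_{q,p}'(z)=\exp\Big(-\int_q^p\frac y\lambda\,u\Big)\in\Big[\frac{\lambda(p)}{\lambda(q)},1\Big],\tag{16}$$

where $u$ is evaluated along the path. The limit $\phi_{q,1}$ is nondecreasing and 1-Lipschitz. By (11), $\mathbb E\phi_{q,1}(z)=z+\lambda F(q,z)$. Hence $\mathbb E\phi'_{q,1}=1-u(q,\cdot)$ almost everywhere.

**Lemma 2.** *For $q_m\le q<1$ we have $P(q,z)\le C/\lambda(q)$. The measure*

$$\rho_{\beta,q}(A)=\mathbb E\big[\phi_{q,1}'(X_q)\,\mathbf 1_A(X_1-\sigma)\big]$$

*is dominated by $\rho_\beta$, has mass $1-\mathbb Eu_q$, and has density at most $C/\lambda(q)$.*

*Proof.* Since $y=0$ below $q_m$, the variable $X_{q_m}$ is a centered Gaussian of variance $q_m\ge c$. Condition on the noise after $q_m$. By (16), $\lambda(q)$ times the conditional density of $X_q$, at the point $\phi_{q_m,q}(z)$, equals

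$$\lambda_0P(q_m,z)\exp\Big(-\int_{q_m}^q\frac y\lambda\big[1-u(p,\phi_{q_m,p}(z))\big]dp\Big).\tag{17}$$

This is at most $C$, which proves the first claim. The map $\phi_{q,1}$ is independent of $X_q$, which gives the mass of $\rho_{\beta,q}$. The density bound follows from the change of variables $\int\phi_{q,1}'\,\mathbf 1_A(\phi_{q,1}-\sigma)\,dz\le|A|$. ∎

Together with (12), this gives, for every Borel set $A$,

$$\alpha\rho_\beta(A)\le1+C\lambda(q)+\frac{C|A|}{\lambda(q)}\qquad(q\in S).\tag{18}$$

**Lemma 3.** *For every $q<1$ we have $\int u(1-u)\,dz\le4L(s)$. Moreover, there is a union $Q^+$ of at most $L(s)/(2s)$ intervals such that $\|u(q,\cdot)-\mathbf 1_{Q^+}\|_1\le5L(s)$.*

*Proof.* Let $-f\in\partial V(r)$, and start the diffusion at time $q$ from $z=r-\lambda(q)f$. Then $Y_q-r=\lambda(q)(F_q-f)$. Convexity of $V$ gives $(Y_1-r)(F_1-f)\le0$. The covariation in (11) therefore yields

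$$\lambda(q)^2\big(F(q,z)-f\big)^2\le\mathbb E\int_q^1\frac{\lambda(q)}{\lambda(p)}\,u_p(1-u_p)\,dp.$$

Since $y$ is nondecreasing, $\lambda(q)\le\lambda(p)+s^2y(p)$. The last equation in (11) gives $\mathbb E\int_q^1(y/\lambda)u_p(1-u_p)\,dp\le1$. The right side above is thus at most $s^2/4+s^2$, and

$$\lambda\,|F(q,r-\lambda f)-f|\le2s.\tag{19}$$

On each component of $\mathbb R\setminus(K+\sigma)$ the force $-V'$ is a constant $f_j$. Translate that component by $-\lambda f_j$ and call the result $I_j$. These intervals are disjoint. Since $|K|=0$, the complement $Q$ of their union has measure $\lambda$.

Recall that $u=-\lambda F'$. Applying (19) at the endpoints gives $\int_{I_j}u\le\min(\ell_j,4s)$ for bounded $I_j$, and at most $2s$ for each of the two half-lines. By (2), $\int_{Q^c}u\le2L(s)$. As $\int u=|Q|$, we conclude that

$$\|u-\mathbf 1_Q\|_1=2\int_{Q^c}u\le4L(s).$$

The first claim follows from $u(1-u)\le|u-\mathbf 1_Q|$. For the second, let $Q^+$ be the union of $Q$ with all $I_j$ of length at most $2s$, and use (2) again. ∎

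Lemmas 2 and 3 give $R\le CL(s)/\lambda^2$ for $q\ge q_m$. By (12) and Lemma 1,

$$\lambda(q)^2\le CL(s)\qquad(q\in S).\tag{20}$$

*Proof of Theorem 1.* The bound on $q_M$ is (20) at $q=q_M$. Also $\beta(1-q_M)\le\lambda_0\le C$, so $q_M\to1$, and (20) gives $\lambda(q_M)\to0$.

Fix a small $\eta>0$, and let $b$ be the first point of $S$ with $\lambda(b)\le\eta$. We claim that $\lambda(b)\ge c_\eta>0$, uniformly in large $\beta$.

If $\lambda(b)<\eta$, then $b$ has a predecessor $a$ in $S$, with $\lambda(a)>\eta$. By (20), $1-a\ge c_\eta$. By (10), $y\le C_\eta$ on $[0,b)$, so the drift of $X$ is bounded there. Girsanov's theorem and the Cauchy–Schwarz inequality give

$$\frac1\alpha\le\mathbb Eu_b\le C_\eta\big(\mathbb E\,u(b,B_b)^2\big)^{1/2}\le C_\eta\sqrt{\lambda(b)}.$$

The last step uses $b\ge q_m\ge c$ and $\int u^2\,dz\le\lambda$. This proves the claim.

Along a subsequence of $\beta\to\infty$, $\lambda(b)$ tends to some $\lambda_*\in(0,\eta]$. Pass to the limit in (18) for open sets, and then use outer regularity. For every Borel set $A$,

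$$\alpha\rho(A)\le1+C\lambda_*+C|A|/\lambda_*.\tag{21}$$

Here $C$ is independent of $\eta$, and $\lambda_*$ can be arbitrarily small. Thus $\alpha\rho(A)\le1$ for every null set $A$.

Appendix D shows that ground states have $N-1$ contacts. Since $K$ is closed, this implies $\alpha\rho(K)\ge1$. Hence $\alpha\rho(K)=1$, and $\rho$ charges no null set disjoint from $K$. Finally, choose $t$ with $L(t)=\lambda_*^2$ and take $A=K_t$ in (21). This gives $\mathcal N(t)\le C\sqrt{L(t)}$ along a sequence $t\to0$. ∎

## Appendix C. Scaling for Cantor costs

We now assume (3). We write TV for total variation in $z$.

**Lemma 4.** *For $q_m\le q<1$, both $u(q,\cdot)$ and $\lambda(q)P(q,\cdot)$ have total variation at most $Cs^{-d}$.*

*Proof.* Put $q_1=(1+q)/2$. For $q<p\le q_1$, define $\mathcal P_pg(z)=\mathbb Eg(\phi_{q,p}(z))$. We claim that

$$\mathrm{TV}(\mathcal P_pg)\le\mathrm{TV}(g),\qquad\mathrm{TV}(\mathcal P_pg)\le\frac{2\|g\|_1}{\sqrt{p-q}}.\tag{22}$$

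The first inequality holds because the flow is increasing. For the second, take smooth compactly supported $g$ and $\chi$ with $|\chi|\le1$. A change of variables gives

$$\int\chi\,(\mathcal P_pg)'\,dz=\int g'(x)\,\mathbb E\chi\big(\phi_{q,p}^{-1}(x)\big)\,dx.$$

In reversed time, the inverse flow is a diffusion with unit additive noise. By (16) and the concavity of $\lambda$, its derivative $J$ with respect to the starting point never exceeds $\lambda(q)/\lambda(q_1)\le2$. The Bismut–Elworthy–Li formula [16] reads

$$\partial_x\,\mathbb E\chi\big(\phi_{q,p}^{-1}(x)\big)=\frac1{p-q}\,\mathbb E\Big[\chi\big(\phi_{q,p}^{-1}(x)\big)\int_0^{p-q}J\,d\tilde B\Big],$$

where $\tilde B$ is the reversed noise. This is at most $2/\sqrt{p-q}$ in absolute value. Integration by parts proves (22) for smooth $g$. It extends to $g\in L^1$, because $\mathcal P_p$ is bounded on $L^1$ and TV is lower semicontinuous.

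By (11),

$$u(q,\cdot)=\mathcal P_{q_1}u(q_1,\cdot)+\int_q^{q_1}\frac y\lambda\,\mathcal P_p\big[u(1-u)(p,\cdot)\big]\,dp.$$

Use Lemma 3 to split $u(q_1,\cdot)$ into $\mathbf 1_{Q^+}$ and a remainder. Apply the first inequality in (22) to the indicator, and the second to the remainder and to the integrand. Since $y/\lambda\le2/s^2$ on $[q,q_1]$, each of the three terms is at most $CL(s)/s\le Cs^{-d}$.

Total variation is unchanged by increasing reparametrizations, and does not increase under averaging. Hence (17) and (10) give

$$\mathrm{TV}(\lambda P)\le C+C\int_{q_m}^q\frac{\mathrm{TV}(u(p,\cdot))}{1-p}\,dp\le Cs^{-d}.\qquad∎$$

**Lemma 5.** *For $q_m\le q\le q_M$,*

$$R(q)\ge c\,\frac{s^{1-d}}{\lambda(q)^2},\qquad\rho_{\beta,q}(K_s)\ge c\,\frac{s^{1-d}}{\lambda(q)}.$$

*Proof.* Define $G(h)=|K_s\cap(-\infty,h]|$ and $\omega(x)=x^d+s^{d-1}x$. For $h_1<h_2$, all but at most two components of $K_s\cap(h_1,h_2]$ have length at least $2s$. Applying (3) to each component gives

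$$\nu((h_1,h_2])\le C\,\omega\big(G(h_2)-G(h_1)\big).$$

Put $\bar G(z)=\mathbb EG(\phi_{q,1}(z)-\sigma)$, so that $0\le\bar G'\le1-u$. Because $F_q$ is a martingale,

$$F(q,z)=\mathbb E\,\nu\big((\phi_{q,1}(z)-\sigma,\infty)\big).$$

The flow is monotone and $\omega$ is concave, so Jensen's inequality yields

$$F(q,z_1)-F(q,z_2)\le C\,\omega\big(\bar G(z_2)-\bar G(z_1)\big)\qquad(z_1<z_2).\tag{23}$$

We combine this modulus of continuity with Lemma 4, in the spirit of Young's estimate for Stieltjes integrals [17]. Let

$$g=\lambda Pu,\qquad\mathcal M=\int g\,\bar G'\,dz.$$

The function $g$ is continuous by (17), nonnegative and integrable. By Lemmas 2 and 4, $\mathrm{TV}(g)\le Cs^{-d}$.

For $\theta>0$, let $n(\theta)$ be the number of components of $\{g>\theta\}$, and let $m(\theta)$ be the integral of $\bar G'$ over this set. Then

$$\int n\,d\theta=\tfrac12\mathrm{TV}(g),\qquad\int m\,d\theta=\mathcal M.$$

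Summing (23) over the components gives

$$\int_{\{g>\theta\}}|F'|\,dz\le C\big(n^{1-d}m^d+s^{d-1}m\big).$$

Integrate in $\theta$ and use Hölder's inequality:

$$\mathbb Eu_q^2=\int g\,|F'|\,dz\le C\Big[\big(s^{d-1}\mathcal M\big)^d+s^{d-1}\mathcal M\Big].$$

By (11), $\mathbb Eu_q$ is nonincreasing, and by (12) it is at least $1/\alpha$ at $q_M$. The left side is therefore at least $\alpha^{-2}$, so $\mathcal M\ge cs^{1-d}$. Both claims follow, because

$$\mathcal M\le\frac{\lambda^2R}\alpha,\qquad\mathcal M\le\lambda\int P\,\bar G'\,dz=\lambda\,\rho_{\beta,q}(K_s).\qquad∎$$

*Proof of Theorem 2.* Write $\zeta=(1-d)/2$. By (20), $\lambda^2\le C(1-q)^\zeta$ on $S$. We first prove (8), with no assumption on the shape of $S$.

At a non-isolated point of $S$ we have $R=\Lambda$, and Lemma 5 gives the matching lower bound on $\lambda$.

Next let $a<b$ be consecutive points of $S$. The function $\lambda$ is affine between them. For $q=b-\tau(b-a)$ with $0\le\tau\le1$,

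$$1-q\ge\tau(1-a),\qquad\lambda(q)\le\lambda(b)+\tau\lambda(a).$$

By (13) and Lemma 5,

$$\Lambda\ge c\,\frac{(1-a)^\zeta}{\lambda(a)^2}\int_0^1\frac{\tau^\zeta\,d\tau}{\big(\tau+\lambda(b)/\lambda(a)\big)^2}.$$

The integral is at least $1/8$, so $\lambda(a)^2\ge c(1-a)^\zeta$. The prefactor is bounded below by (20), while the integral diverges as $\lambda(b)/\lambda(a)\to0$. Hence $\lambda(b)\ge c\lambda(a)$. Applying (20) at $b$ now gives

$$1-b\ge c(1-a).\tag{24}$$

Thus (8) holds on all of $[a,b]$.

Finally, on $[0,q_m]$ we have $\lambda=\lambda_0\asymp1$, and (20) gives $1-q_m\ge c$. These cases cover $[0,q_M]$ and prove (8).

At $q_M$, (8) reads $\beta(1-q_M)\asymp(1-q_M)^{(1-d)/4}$. Hence $1-q_M\asymp T^{4/(3+d)}$. By (24), $S$ has at least $c\ln\beta$ points.

Fix a small $t$. For large $\beta$, (24) provides a point of $S$ with $s\asymp t$, where $\lambda\asymp t^\zeta$. Use (18) at this point with $A=K_t$, and let $\beta\to\infty$. Since $K_t$ is open and $\alpha\rho(K)=1$, we obtain $\mathcal N(t)\le Ct^\zeta$.

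For the lower bound take $q=1-t^2$, which lies in $[q_m,q_M]$ for large $\beta$. By Lemmas 2 and 5 and by (8), the measure $\rho_{\beta,q}\le\rho_\beta$ has density at most $Ct^{-\zeta}$ and gives mass at least $ct^\zeta$ to $K_t$. Any subsequential weak limit as $\beta\to\infty$ is dominated by $\rho$ and obeys the same density bound. It therefore charges neither $K$ nor the finite set $\partial K_t$. Its mass on $K_t\setminus K$ is at least $ct^\zeta$, and so $\mathcal N(t)\ge ct^\zeta$. ∎

## Appendix D. Isostaticity at finite size

We show that, almost surely on the event (4), every ground state of a singular cost has exactly $N-1$ contacts. A Hessian argument for the lower bound, for piecewise linear costs, is given in [8].

*At least $N-1$ contacts.* Suppose that a ground state $w$ has at most $N-2$ contacts. Choose $\tau\ne0$ orthogonal to $w$ and to the patterns of these contacts. All other gaps lie in open intervals on which $v$ is affine, so $H[w+\eta\tau]$ is affine for small $\eta$. For one sign of $\eta$ we obtain a point outside the sphere with energy at most $H[w]$. The segment from this point to a minimizer in the ball crosses the sphere. By convexity and (4), the energy at the crossing is strictly below $H[w]$, a contradiction.

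*At most $N-1$ contacts.* Parametrize the curve $\{(r,f):-f\in\partial V(r)\}$ by $z=r-f$. The functions $r(z)$ and $f(z)$ are 1-Lipschitz. Since $|K|=0$, we have $r'=0$ and $f'=-1$ at almost every $z$ with $r(z)\in K+\sigma$.

Let $\Xi$ be the $M\times N$ pattern matrix, and put $x=w/\sqrt N$. At a minimum of positive energy, force balance gives $\mathbf z\in\mathbb R^M$ such that $\Xi x=r(\mathbf z)$, $f(\mathbf z)\ne0$, and $\Xi^{\mathsf T}f(\mathbf z)$ is parallel to $x$. Here $r$ and $f$ act componentwise. Therefore

$$\Xi=r(\mathbf z)x^{\mathsf T}+Z,\qquad Zx=0,\qquad Z^{\mathsf T}f(\mathbf z)=0.$$

Express $Z$ in smooth local frames of $x^\perp$ and $f(\mathbf z)^\perp$. This covers the admissible triples $(x,\mathbf z,Z)$ by countably many Lipschitz charts of dimension

$$(N-1)+M+(M-1)(N-1)=MN.$$

Consider a triple with at least $N$ contacts. Since $Z$ has rank at most $N-1$, some nonzero $\delta\mathbf z$ supported on the contacts satisfies $Z^{\mathsf T}\delta\mathbf z=0$. At almost every such triple, this variation has $\delta r=0$ and $\delta f=-\delta\mathbf z$. It therefore preserves the constraints to first order with $x$ and $Z$ fixed, and it leaves $\Xi$ unchanged to first order.

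The Jacobian of $(x,\mathbf z,Z)\mapsto\Xi$ thus vanishes almost everywhere on the set of triples with at least $N$ contacts. By the area formula for Lipschitz maps, the image of this set has Lebesgue measure zero, and hence Gaussian measure zero. ∎

## References

[1] A. J. Liu and S. R. Nagel, Annu. Rev. Condens. Matter Phys. **1**, 347 (2010).

[2] M. Wyart, Phys. Rev. Lett. **109**, 125502 (2012).

[3] P. Charbonneau, J. Kurchan, G. Parisi, P. Urbani and F. Zamponi, Nat. Commun. **5**, 3725 (2014); J. Stat. Mech. P10009 (2014).

[4] S. Franz and G. Parisi, J. Phys. A **49**, 145001 (2016).

[5] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, SciPost Phys. **2**, 019 (2017).

[6] S. Franz, A. Sclocchi and P. Urbani, *Critical jammed phase of the linear perceptron*, Phys. Rev. Lett. **123**, 115702 (2019).

[7] S. Franz, A. Sclocchi and P. Urbani, SciPost Phys. **9**, 012 (2020).

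[8] A. Sclocchi and P. Urbani, *Proliferation of non-linear excitations in the piecewise-linear perceptron*, arXiv:2010.10253.

[9] G. Parisi and F. Zamponi, *A proof of an identity for the critical exponents of jamming*, arXiv:2606.03300.

[10] G. Györgyi and P. Reimann, J. Stat. Phys. **101**, 679 (2000).

[11] OpenAI, *The free energy of the spherical random perceptron*, preprint (24 September 2026), github.com/openai/math.

[12] OpenAI, *Microscopic jamming in the negative spherical perceptron*, preprint (24 September 2026), github.com/openai/math.

[13] S. Franz, A. Sclocchi and P. Urbani, *Surfing on minima of isostatic landscapes: avalanches and unjamming transition*, arXiv:2010.02158.

[14] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

[15] A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. **144**, 3135 (2016).

[16] K. D. Elworthy and X.-M. Li, J. Funct. Anal. **125**, 252 (1994).

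[17] L. C. Young, Acta Math. **67**, 251 (1936).
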